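\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{property}{Property}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\sign}{\operatorname{sign}}

\title{Least-squares preprocessing and the limit of polynomial-time accuracy for linear programming with noisy data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a standard linear program with $n$ variables and a constraint matrix of rank $r$. Its right-hand side is feasible, but it is observed with independent Gaussian errors of equal variance. The benchmark is the smallest worst-case root-mean-square error that any estimator can attain for the same matrix and cost vector. Nonnegative least-squares preprocessing comes within a factor $4\sqrt r$ of this benchmark for the optimal value and for the least-norm optimal solution. An additional centering step gives the factor $O(\sqrt r\log 2n)$ for the duality gap of a dual feasible point. Our main result is that the exponent $1/2$ is optimal for all three quantities: under the randomized exponential time hypothesis, no polynomial-time method attains a factor $O(n^{1/2-\varepsilon})$ on all instances, for any $\varepsilon>0$. For the value and the gap, this holds even for matrices with $O(n)$ nonzero integer entries of magnitude at most $n$ whose dual polyhedron has only $O(n)$ vertices.
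\end{abstract}

\section{Introduction}

This article concerns the accuracy with which one can solve the linear programming problem
\begin{equation}\label{LP}
 \min_{x\in\R^n} c^Tx\quad\text{subject to}\quad Ax=b,\; x\ge 0,
\end{equation}
when $b\in\R^m$ comes from a measurement. The vector $c$ and the $m\times n$ matrix $A$ are known, and the rank $r$ of $A$ may be less than $m$. The true problem has an optimal solution. However, we only see $\tilde b=b+\sigma g$, where $g$ is a standard Gaussian vector, and the problem with right-hand side $\tilde b$ may be infeasible.

Luo and Yao \cite{LY} consider problems whose consistent constraints have been spoiled by small noise. They replace the constraints by a least-squares approximation and solve the resulting problem with a path-following method. Their convergence theorem concerns the iteration. It leaves open how close the result is to the solution of the true problem, and whether another efficient treatment of the data would be substantially more accurate.

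There are reasons to expect a better treatment. Independent errors tend to cancel, and a good estimator should profit from this. A given linear functional on a convex set can be estimated almost optimally by convex programming \cite{Donoho,JN}. For $\|b\|_1$, which is the optimal value of a simple linear program, there is an efficient estimator that improves on substituting the data \cite{CL}. Limit laws and asymptotic confidence intervals for linear programs with estimated data are also available \cite{BM,KMZ}. These results do not say how much accuracy a polynomial-time method must give up on a general problem of growing size.

The closest negative results concern the estimation of the mean vector itself. Least squares over a convex set can be far from optimal \cite{Chatterjee}, although in dimension $r$ it loses at most a factor $r^{1/4}$, up to logarithms \cite{PN}. Neykov \cite{Neykov1} asked for an efficient optimal estimator over general convex sets. He later gave a semidefinite-representable obstruction, conditional on the low-degree conjecture \cite[Appendix G]{Neykov2}. Zhang, Wainwright and Jordan \cite{ZWJ} derived a gap for sparse regression from a worst-case complexity assumption. In problem \eqref{LP} the mean vector causes no such difficulty. The feasible right-hand sides form a cone that contains arbitrarily large balls of $\range(A)$, so the projection used in \cite{LY} is already a minimax estimator of $b$.

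We determine the best exponent that polynomial-time methods can achieve for three outputs of a solver: the optimal value, the least-norm optimal solution, and a dual feasible point with a small duality gap. For each output we compare a method with the minimax estimator for the same pair $(A,c)$. A least-squares method loses at most a factor $4\sqrt r$ for the first two outputs, and a factor $O(\sqrt r\log 2n)$ for the third (Theorem \ref{THUP}). Under the randomized exponential time hypothesis, no polynomial-time method guarantees a factor $O(n^{1/2-\varepsilon})$ for any of them (Theorem \ref{THLOW}). In terms of repeated measurements, an efficient method may need $n^{1-\varepsilon}$ times as many as are statistically necessary.

The lower bound is the main contribution. It rests on an unbounded dual polyhedron in which all vertices but one are known. The remaining vertex encodes the solution of a Boolean formula, and it is optimal by a wide margin for a suitable right-hand side. That vertices of unbounded polyhedra can hide NP-hard problems was shown by Khachiyan et al.\ \cite{KBBEG}; here we need an almost maximal margin in a problem of almost linear size. To obtain it we use finite-geometry codes \cite{KLF} and a notion close to the fractional distance of linear programming decoding \cite{FWK}. Encoded satisfying assignments have also been hidden in nonconvex objective functions \cite{Talwar}.

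Section 2 defines the measures of accuracy and describes the preprocessing method. Section 3 analyzes that method. Section 4 proves the lower bound, and Section 5 concludes. We write $\|\cdot\|$ for the Euclidean norm and the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $e$ for the vector of ones, and $e_j$ for the $j$th unit vector.

\section{The noise model and the least-squares preprocessing}

\subsection{The measures of accuracy}

Let $a_1,\dots,a_n$ be the columns of $A\neq0$, and define
\[
 K=\{Ax:\ x\ge0\},\qquad P=\{y\in\R^m:\ A^Ty\le c\}.
\]
We assume that $P$ is nonempty. By duality, problem \eqref{LP} then has an optimal solution if and only if $b\in K$, and this holds if and only if $b^Ty$ is bounded above on $P$. For $b\in K$ we denote the optimal value by
\[
 v(b)=\max_{y\in P}b^Ty,
\]
and the optimal solution of least norm by $x^*(b)$.

An estimator is a measurable, possibly randomized, function of $\tilde b=b+\sigma g$, where $\sigma>0$ is known and $g\sim N(0,I_m)$. It returns a number $\hat v$, a vector $\hat x\in\R^n$, or a point $\hat y\in P$. The respective losses are
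\begin{equation}\label{LOSS}
 |\hat v-v(b)|,\qquad \|\hat x-x^*(b)\|,\qquad v(b)-b^T\hat y .
\end{equation}
The third loss equals the duality gap $x^*(b)^T(c-A^T\hat y)$. The \emph{risk} of an estimator is
\[
 \sup_{b\in K}\ \bigl(\E\,[\text{loss}^2]\bigr)^{1/2}.
\]
We denote the three risks by $R_v$, $R_x$, $R_y$. Their infima over all estimators are the minimax risks $R_v^*$, $R_x^*$, $R_y^*$, which depend only on $(A,c,\sigma)$.

\begin{definition}
A \emph{method} is a randomized algorithm that receives rational data $(A,c,\sigma)$, a rational number $\eta>0$, and the vector $\tilde b$, whose binary digits it reads on request. The input length $\ell$ counts the bits of the rational data, with $A$ stored by its nonzero entries, and of the integer parts of $\tilde b$. A method has \emph{factor} $\alpha$ for one of the losses \eqref{LOSS} if its risk is at most $\alpha\eta$ whenever $\eta$ is at least the minimax risk. Here $\alpha$ may depend on $r$ and $n$.
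\end{definition}

A method whose risk is at most $\alpha$ times the minimax risk has factor $\alpha$. Supplying the bound $\eta$ can only help a method, so it only strengthens our lower bound. The method below does not use $\eta$.

We record a standard sensitivity property. Let $\bar A$ be the matrix $A$ with the row $c^T$ appended.

\begin{property}\label{PRLIP}
The maps $v$ and $x^*$ are positively homogeneous and Lipschitz continuous on $K$. Let $L_v$ and $L_x$ be their least Lipschitz constants. If $A$ and $c$ are integral, then $L_x\le(1+L_v^2)^{1/2}\|\bar A\|_F^{m}$.
\end{property}

\begin{proof}
Homogeneity is clear. On $K$, the function $v$ is the maximum of finitely many linear functions, one for each minimal face of $P$. The optimal set is $\{x\ge0:\bar Ax=(b,v(b))\}$. By Hoffman's error bound \cite{Hoffman}, it depends continuously on $b\in K$ in the Hausdorff distance. Hence its least-norm element is continuous.

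If $B$ is the support of $x^*(b)$, the sign constraints on $B$ are inactive, so $x^*_B(b)=\bar A_B^{+}(b,v(b))$, where $\bar A_B^+$ is the pseudoinverse. Along a segment of $K$, therefore, $x^*$ is a continuous selection from finitely many piecewise linear maps. This gives $L_x\le(1+L_v^2)^{1/2}\max_B\|\bar A_B^+\|$. For an integral matrix $\bar A_B$, the product of the nonzero singular values is at least $1$. There are at most $m+1$ of them, so $\|\bar A_B^+\|\le\|\bar A\|_F^m$.
\end{proof}

\subsection{The preprocessing method}

Let $\Pi$ be the orthogonal projection onto $\range(A)$. The preprocessing in \cite{LY} replaces $\tilde b$ by $\Pi\tilde b$. This vector need not lie in $K$, so we keep the constraint $x\ge0$ in the least-squares problem and obtain a vector $\hat b\in K$.

When $\hat b$ lies on the relative boundary of $K$, its dual optimal set is unbounded even within $\range(A)$. An arbitrary point of that set can have a very large gap for the true $b$. We therefore move $\hat b$ into the cone before solving the dual problem. Put
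\begin{equation}\label{MU}
 \beta=\sigma\lceil\sqrt r\,\rceil,\qquad I=\{i:\ -a_i\notin K\},\qquad
 \mu_i=\sup\{x_i:\ x\ge0,\ \|Ax-\hat b\|\le\beta\}.
\end{equation}
For $i\in I$, the number $\mu_i$ is finite. Indeed, if $x_i\to\infty$ while $Ax$ stays bounded, then the vectors $(Ax-x_ia_i)/x_i\in K$ converge to $-a_i$, and $K$ is closed. The complete method is Algorithm \ref{ALG}.

\begin{algorithm}[ht]
\caption{Nonnegative least-squares preprocessing with centering}\label{ALG}
\begin{algorithmic}[1]
\STATE Round $\tilde b$ to a rational vector $b'$ with $\|b'-\tilde b\|\le\sigma/5$.
\STATE Find a minimizer $x^0$ of $\|Ax-b'\|^2$ subject to $x\ge0$. Set $\hat b=Ax^0$.
\STATE Compute $\hat v=v(\hat b)$ and $\hat x=x^*(\hat b)$.
\STATE For $i\in I$, find $x^i\ge0$ with $\|Ax^i-\hat b\|\le\beta$ and $x^i_i\ge\mu_i/2$. For $i\notin I$, set $x^i=x^0$.
\STATE Set $\bar x=(x^1+\dots+x^n)/n$ and $\bar b=A\bar x$. Find a maximizer $\hat y$ of $\bar b^Ty$ over $P$.
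\STATE Return $(\hat v,\hat x,\hat y)$.
\end{algorithmic}
\end{algorithm}

\begin{remark}\label{RETIME}
Algorithm \ref{ALG} runs in polynomial time. Rational linear programs and convex quadratic programs can be solved exactly in polynomial time \cite{KTK}. This covers steps 2, 3 and 5, and the computation of $I$. In step 4 we find the largest integer $k$ such that
\[
 \min\{\|Ax-\hat b\|^2:\ x\ge0,\ x_i\ge2^k\}\le\beta^2 .
\]
Only polynomially many values of $k$ need to be tried. On one side, $\mu_i\ge\beta/\|a_i\|$. On the other side, $\mu_i$ is at most the finite value of the linear program obtained by using the maximum norm in \eqref{MU}.
\end{remark}

\section{Algorithm analysis}

For the duality gap, the role of the Lipschitz constant is played by
\begin{equation}\label{JDEF}
 J=\sup_{b_1,b_2\in K,\ b_1\ne b_2}\frac{v(b_1)+v(b_2)-v(b_1+b_2)}{\|b_1-b_2\|}.
\end{equation}
Since $v(b_1+b_2)=2v((b_1+b_2)/2)$, we have $0\le J\le L_v$. The first lemma is Le Cam's two-point argument combined with homogeneity.

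\begin{lemma}\label{LETWO}
We have $R_v^*\ge0.3\,\sigma L_v$, \ $R_x^*\ge0.3\,\sigma L_x$, \ and $R_y^*\ge0.3\,\sigma J$.
\end{lemma}

\begin{proof}
By homogeneity, the suprema defining $L_v$, $L_x$ and $J$ may be restricted to pairs with $\|b_1-b_2\|=\sigma$. Fix such a pair. For any output, the sum of its losses at $b_1$ and $b_2$ is at least $d$, where $d$ is respectively
\[
 |v(b_1)-v(b_2)|,\qquad\|x^*(b_1)-x^*(b_2)\|,\qquad v(b_1)+v(b_2)-v(b_1+b_2).
\]
Let $p_1,p_2$ be the two densities of $\tilde b$, and let $\Phi$ be the standard normal distribution function. The sum of the two expected losses is at least $d\int\min(p_1,p_2)=2\Phi(-1/2)\,d\ge0.6\,d$. Hence the risk is at least $0.3\,d$.
\end{proof}

\begin{lemma}\label{LEGAP}
Let $b\in K$ and $\theta=\max\{1,\|b-\hat b\|/\beta\}$. Then the output of Algorithm \ref{ALG} satisfies
\[
 v(b)-b^T\hat y\le2\theta\beta J\,\bigl(4+\log_2(\theta n)\bigr).
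\]
\end{lemma}

\begin{proof}
Write $b=Ax$ with $x\ge0$. The point $(1-1/\theta)x^0+x/\theta$ is feasible in \eqref{MU}. Thus $x_i\le\theta\mu_i\le2\theta n\bar x_i$ for $i\in I$. Let $k=\lceil\log_2(2\theta n)\rceil$. The vector $\bar x-2^{-k}(x-\bar x)$ is nonnegative on $I$, and $\pm a_i\in K$ for $i\notin I$. Therefore $\bar b-2^{-k}(b-\bar b)\in K$.

Consequently $\psi(\tau)=v(\bar b+\tau(b-\bar b))$ is a finite convex function on $[-2^{-k},1]$. Let $S(\tau)=(\psi(\tau)-\psi(0))/\tau$. Since $(b-\bar b)^T\hat y$ is a subgradient of $\psi$ at $0$, we have
\[
 v(b)-b^T\hat y=S(1)-(b-\bar b)^T\hat y\le S(1)-S(-2^{-k}).
\]
From \eqref{JDEF}, for $\tau>0$ and arguments in the domain of $\psi$, we obtain
\begin{align*}
 S(2\tau)-S(\tau)&=\frac{\psi(2\tau)+\psi(0)-2\psi(\tau)}{2\tau}\le J\|b-\bar b\|,\\
 S(\tau)-S(-\tau)&=\frac{\psi(\tau)+\psi(-\tau)-2\psi(0)}{\tau}\le2J\|b-\bar b\|.
\end{align*}
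We add the first inequality for $\tau=2^{-1},\dots,2^{-k}$ and the second for $\tau=2^{-k}$. This bounds the gap by $(k+2)J\|b-\bar b\|$. Finally, $k+2\le4+\log_2(\theta n)$ and $\|b-\bar b\|\le2\theta\beta$.
\end{proof}

The next lemma treats the case in which projecting onto $\range(A)$ always restores feasibility. Its proof compares a point with a random perturbation of that point, a classical device in the estimation of norms \cite{LNS}.

\begin{lemma}\label{LEFULL}
If $K=\range(A)$, then the estimator $v(\Pi\tilde b)$ has risk at most $6r^{1/4}R_v^*$.
\end{lemma}

\begin{proof}
By homogeneity we may take $\sigma=1$. Put $G=\Pi g$ and $W=\E\,v(G)\ge0$. Subadditivity gives $-v(-G)\le v(b+G)-v(b)\le v(G)$. Together with the Gaussian Poincar\'e inequality, this yields
\begin{equation}\label{WID}
 \E\,(v(b+G)-v(b))^2\le2\,\E\,v(G)^2\le2(W^2+L_v^2).
\end{equation}

Let $f$ be any estimator with risk $\rho$. Draw $b=\gamma G'$, where $G'$ is an independent copy of $G$ and $\gamma^4=1/(2r)$. Under this mixture, $\E f\ge\gamma W-\rho$. The likelihood ratio of the mixture with respect to the law of $\tilde b$ at $b=0$ has second moment $(1-\gamma^4)^{-r/2}\le\sqrt2$. Since $v(0)=0$, the Cauchy--Schwarz inequality gives $\E f\le2^{1/4}\rho$ under the mixture. Letting $\rho$ tend to $R_v^*$, we obtain
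\[
 W\le(1+2^{1/4})(2r)^{1/4}R_v^*\le2.61\,r^{1/4}R_v^*.
\]
Lemma \ref{LETWO} gives $L_v\le3.34R_v^*$. Since $2(2.61^2+3.34^2)<36$, the claim follows from \eqref{WID}.
\end{proof}

\begin{theorem}\label{THUP}
Assume that $A\ne0$ and $P\ne\emptyset$. Then the risks of Algorithm \ref{ALG} satisfy
\[
 R_v\le4\sqrt r\,R_v^*,\qquad R_x\le4\sqrt r\,R_x^*,\qquad R_y\le C\sqrt r\,\log(2n)\,R_y^*,
\]
where $C$ is an absolute constant. If $K=\range(A)$, then also $R_v\le7r^{1/4}R_v^*$.
\end{theorem}

\begin{proof}
The vector $\hat b$ is the projection of $\Pi b'$ onto $K$, and this projection is nonexpansive. Hence
\begin{equation}\label{BHAT}
 \|\hat b-b\|\le\sigma(\|\Pi g\|+1/5),
\end{equation}
and the root mean square of the right-hand side is at most $1.2\,\sigma\sqrt r$. We multiply by $L_v$ or $L_x$ and apply Lemma \ref{LETWO}. This proves the first two bounds.

By \eqref{BHAT}, the number $\theta$ in Lemma \ref{LEGAP} is at most $1+\|\Pi g\|/\sqrt r$, so $\E\,\theta^4$ is bounded by an absolute constant. That lemma bounds the gap by $2\theta^2\beta J(4+\log_2n)$. The third bound now follows from $\beta\le2\sigma\sqrt r$ and Lemma \ref{LETWO}.

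If $K=\range(A)$, then $\hat b=\Pi b'$. Thus $\hat v$ differs from $v(\Pi\tilde b)$ by at most $\sigma L_v/5\le R_v^*$, and Lemma \ref{LEFULL} completes the proof.
\end{proof}

\begin{remark}
Suppose that the noise is not random and we only know $\|\tilde b-b\|\le\delta$. Projecting onto $K$ and solving then gives the value with error at most $L_v\delta$. No estimator has a better worst-case error, since $\tilde b$ may be the midpoint of two feasible right-hand sides at distance $2\delta$. The factor $\sqrt r$ in Theorem \ref{THUP} therefore measures only what can be gained from the randomness of the errors.
\end{remark}

\section{The lower bound for polynomial-time methods}

We first encode a Boolean formula so that the almost integral points of its linear relaxation can be rounded. We then turn the encoded formula into a linear program with a small minimax risk. Finally, we show that an accurate method for this program would solve the formula in subexponential time.

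\subsection{Rigid formulas}

A \emph{formula} is a conjunction of clauses, each with three literals; repeated literals are allowed. Its \emph{size} is the number of variables plus the number of clauses. Truth values are $\pm1$, and a \emph{solution} is a satisfying assignment. We identify a clause with the linear form $C(z)=\pm z_i\pm z_j\pm z_k$ given by its literals. For $u\in\{\pm1\}^N$, the number $C(u)$ is odd, and $u$ satisfies the clause if and only if $C(u)\ge-1$. For a formula $\Psi$ with $N$ variables, let
\[
 Q(\Psi)=\{z\in[-1,1]^N:\ C(z)\ge-1\text{ for all clauses }C\},\qquad\delta(z_j)=1-|z_j|.
\]
We call $\Psi$ \emph{$D$-rigid} if
\begin{equation}\label{RIG}
 D\max_j\delta(z_j)\le\sum_j\delta(z_j)\qquad\text{for all }z\in Q(\Psi).
\end{equation}
Adding clauses on the same variables preserves this property.

\begin{lemma}\label{LERIG}
Fix an integer $h\ge2$. From a formula $\varphi$ of size $s$, one can construct in polynomial time a $D$-rigid formula $\Psi$ with $N=O(s^{1+1/h})$ variables and $O(N)$ clauses, where $D$ is an even integer and $s^{1-2/h}\le D\le N$. The variables of $\Psi$ include those of $\varphi$, and restriction is a bijection from the solutions of $\Psi$ to those of $\varphi$.
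\end{lemma}

\begin{proof}
\emph{Parity checks.} We express $z_1z_2z_3=1$ by the four clauses $\xi^Tz\le1$, where $\xi\in\{\pm1\}^3$ and $\xi_1\xi_2\xi_3=-1$. Suppose that $z\in[-1,1]^3$ satisfies them. Choosing $\xi_2,\xi_3$ to be the signs of $z_2,z_3$ gives $|z_2|+|z_3|-|z_1|\le1$. Thus
\begin{equation}\label{TRI}
 \delta(z_1)\le\delta(z_2)+\delta(z_3),
\end{equation}
and the same holds with the variables permuted.

A check $z_1\cdots z_q=1$ of length $q\ge8$ is expressed by the equations $\pi_{i-1}z_i\pi_i=1$ for $2\le i\le q-1$. Here $\pi_1=z_1$ and $\pi_{q-1}=z_q$, while $\pi_2,\dots,\pi_{q-2}$ are new variables. In a solution their values are determined by $z_1,\dots,z_q$. In the relaxation, applying \eqref{TRI} from either end of the chain gives
\begin{equation}\label{AUX}
 \delta(\pi_i)\le\min\Bigl\{\sum_{j\le i}\delta(z_j),\ \sum_{j>i}\delta(z_j)\Bigr\}\qquad(1\le i\le q-1).
\end{equation}
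Combining \eqref{TRI} and \eqref{AUX}, we obtain
\begin{equation}\label{CHECK}
 \delta(z_i)\le\sum_{j\ne i}\delta(z_j)\qquad(1\le i\le q).
\end{equation}

\emph{The code.} Let $q\ge8$ be the least power of two with $(q/2h)^{h^2}\ge s$. Put $\Omega=\F_q^h$ and $M=q^{h^2}$, so that $s\le M=O(s)$. Let $\mathcal C_0$ be the space of functions $\Omega\to\F_2$ whose sum over every affine line is zero.

To bound its dimension, choose $H\subset\F_q$ with $|H|=\lfloor(q-2)/h\rfloor+1\ge q/2h$. Every function $H^h\to\{0,1\}$ extends to a polynomial over $\F_q$ of total degree at most $h(|H|-1)\le q-2$. Such a polynomial sums to zero on every line, because $\sum_{\tau\in\F_q}\tau^i=0$ for $0\le i\le q-2$. Composing it with an $\F_2$-linear map $\F_q\to\F_2$ that fixes $1$ gives an element of $\mathcal C_0$ with the prescribed values on $H^h$. Hence $\dim\mathcal C_0\ge(q/2h)^h$.

Now consider the product $\Omega^h$, which has $M$ points. A \emph{line} of this product is a set on which one of the $h$ components runs through an affine line of $\Omega$ and the others are fixed. Let $\mathcal C$ be the space of functions $\Omega^h\to\F_2$ with zero sum on every such line. It contains the $h$-fold tensor power of $\mathcal C_0$, so $\dim\mathcal C\ge s$. By Gaussian elimination we find a set $\Gamma\subset\Omega^h$ such that restriction is a bijection from $\mathcal C$ to $\F_2^\Gamma$.

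\emph{The formula.} We take a variable $z_a$ for each $a\in\Omega^h$, reading the bit $0$ as $+1$ and the bit $1$ as $-1$. We impose a parity check on every line. We identify the variables of $\varphi$ with distinct points of $\Gamma$ and add the clauses of $\varphi$. Each remaining $a\in\Gamma$ receives the clause $z_a\vee z_a\vee z_a$. The solutions of the resulting formula $\Psi$ correspond bijectively to those of $\varphi$. Each point lies on at most $hq^h$ lines, so $N=O(Mq^h)=O(s^{1+1/h})$. Each check has $q-3$ new variables and $4(q-2)$ clauses, so there are $O(N)$ clauses.

\emph{Rigidity.} Let $z\in Q(\Psi)$ and $a\in\Omega^h$. In each factor, at least $q^{h-1}$ lines pass through $a$, and they meet only in $a$. By \eqref{CHECK}, the number $q^{h-1}\delta(z_a)$ is at most the sum of $\delta(z_{a'})$ over the points $a'$ that agree with $a$ outside this factor. Applying this to the $h$ factors in turn, we obtain
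\[
 q^{h(h-1)}\delta(z_a)\le\sum_{a'\in\Omega^h}\delta(z_{a'}).
\]
By \eqref{AUX}, each auxiliary variable $\pi$ has $\delta(\pi)\le q\max_a\delta(z_a)$. Therefore \eqref{RIG} holds with the even integer $D=q^{h(h-1)-1}$, and $M^{1-2/h}\le D\le M\le N$.
\end{proof}

\subsection{A dual polyhedron with a hidden vertex}\label{SSHID}

Let $\Psi$ be a $D$-rigid formula with $N$ variables, $O(N)$ clauses and at most one solution, where $D\le N$ is a positive even integer. Put $\Delta=D/2$ and $m=2N+1$. We write $y=(z,w,\lambda)\in\R^N\times\R^N\times\R$ and define $P$ by
\begin{align}
 -\lambda\le z_j\le\lambda,\qquad-\Delta w_j\le z_j&\le\Delta w_j&&(1\le j\le N),\label{P1}\\
 -C(z)&\le\lambda&&(C\text{ a clause of }\Psi),\label{P2}\\
 \Delta\,e^Tw-(N-\Delta)\lambda&\le\Delta.\label{P3}
\end{align}
Writing this system as $A^Ty\le c$ defines an instance of problem \eqref{LP}, with $c=\Delta e_n$. The polyhedron $P$ contains $0$ and contains no line, so $r=m\le n$. The matrix $A$ has $O(m)$ columns and $O(m)$ nonzero entries. All entries of $A$ and $c$ are integers of magnitude at most $m$.

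\begin{lemma}\label{LEVERT}
\textup{(i)} If $y\in P$ satisfies
\begin{equation}\label{BIG}
 \|z\|_1>(N-\Delta)\lambda,
\end{equation}
then $\lambda>0$, every $|z_j|$ exceeds $\lambda/2$, and $\sign(z)$ is a solution of $\Psi$.

\textup{(ii)} Let $V$ consist of $0$, the points $d_j=(0,e_j,0)$ for $1\le j\le N$, and, if $\Psi$ has a solution $u$, the point $y^*=(u,e/\Delta,1)$. Then $V\subset P$, and every vertex of $P$ belongs to $V$.
\end{lemma}

\begin{proof}
(i) By \eqref{P1}, $\lambda\ge0$, and $\lambda=0$ would force $z=0$, contrary to \eqref{BIG}. Thus $z/\lambda\in Q(\Psi)$, and
\[
 \sum_j\delta(z_j/\lambda)=N-\|z\|_1/\lambda<\Delta=D/2 .
\]
By rigidity, $\delta(z_j/\lambda)<1/2$ for all $j$. For $u=\sign(z)$ and every clause $C$, we therefore have
\begin{equation}\label{NEAR}
 |C(u)-C(z/\lambda)|<3/2 .
\end{equation}
So $C(u)>-5/2$. Since $C(u)$ is odd, $C(u)\ge-1$.

(ii) Substitution shows that $V\subset P$ and that \eqref{P3} is active at each $d_j$ and at $y^*$. Let $y\ne0$ be a vertex. The constraints \eqref{P1}--\eqref{P2} are homogeneous, so \eqref{P3} is active at $y$.

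Suppose first that $\Delta w_j>|z_j|$ for some $j$. For small $\tau>0$, the point $y'=(y-\tau d_j)/(1-\tau)$ lies in $P$. Since $y=\tau d_j+(1-\tau)y'$ is a vertex, $y=d_j$.

Otherwise $\Delta w_j=|z_j|$ for all $j$, and equality in \eqref{P3} implies \eqref{BIG}. By (i), $\sign(z)$ is the unique solution $u$, and no $z_j$ is zero. Hence each constraint of \eqref{P1} that is active at $y$ is active at $y^*$. If a clause constraint is active at $y$, then \eqref{NEAR} gives $-5/2<C(u)<1/2$. So $C(u)=-1$, and this constraint is also active at $y^*$. The same is true of \eqref{P3}. A vertex is determined by its active constraints, so $y=y^*$.
\end{proof}

For the loss $\|\hat x-x^*(b)\|$ we use a \emph{rescaled instance}. We multiply the first $n-1$ columns of $A$ by an integer $\Lambda\ge2\Delta\sqrt{m+1}\,\|\bar A\|_F^m$ of polynomial bit length. These columns have zero cost, so $K$, $P$ and $v$ do not change.

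\begin{lemma}\label{LEINST}
Let $\sigma=1$ and $\eta_0=\lceil2\sqrt m\,\rceil$.

\textup{(i)} We have $R_v^*\le\eta_0$ and $R_y^*\le2\eta_0$. For the rescaled instance, $R_x^*\le\eta_0/\Delta$.

\textup{(ii)} For $t>0$ and $a\in[-1,1]^N$, the vector
\[
 b(a)=t\,\bigl(a,\ 0,\ -(N-\Delta)\bigr)
\]
belongs to $K$. If $\Psi$ has a solution $u$, then $v(b(u))=t\Delta$. If $\Psi$ has no solution, then $v(b(a))=0$ for all $a$.
\end{lemma}

\begin{proof}
(i) By Lemma \ref{LEVERT}, $v(b)=\max_{y\in V}b^Ty$ for every $b\in K$. Put $Z=\max_{y\in V}|g^Ty|$. Since $\|y^*\|^2\le m$, we have
\[
 \E Z^2\le\sum_{y\in V}\|y\|^2\le N+m\le2m .
\]
Consider the estimator that knows $V$, chooses a point $\hat y\in V$ maximizing $\tilde b^Ty$, and sets $\hat v=\tilde b^T\hat y$. Its error in the value is at most $Z$, and its gap is at most $2Z$. This proves the first two bounds.

In the rescaled instance, the last component of $x^*(b)$ is $v(b)/\Delta$. The other components are those of the original instance divided by $\Lambda$. Since $L_v\le\sqrt m$, Property \ref{PRLIP} shows that they form a map with Lipschitz constant at most $1/(2\Delta)$. We estimate the last component by $\hat v/\Delta$, and the others by their values at the projection of $\tilde b$ onto $K$. The risk is at most $\sqrt{2m}/\Delta+\sqrt m/(2\Delta)\le\eta_0/\Delta$.

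(ii) For $y\in P$, the constraints \eqref{P1} and \eqref{P3} give
\[
 b(a)^Ty=t\bigl(a^Tz-(N-\Delta)\lambda\bigr)\le t\bigl(\Delta\,e^Tw-(N-\Delta)\lambda\bigr)\le t\Delta .
\]
Thus the dual problem is bounded, and $b(a)\in K$. The values follow from $b(a)^Td_j=0$ and $b(u)^Ty^*=t\Delta$.
\end{proof}

\subsection{The reduction}

The reduction cannot generate measurements of $b(u)$, because it does not know $u$. It uses measurements of the known vector $b(0)$ instead. Since $\Delta$ is almost as large as $N$, the parameter $t$ can be small, and this substitution costs only a subexponential factor in the probability of success.

\begin{lemma}\label{LERED}
Let $0<\kappa<1/2$ and $0<\varepsilon<1$. Assume that a method has factor $O(n^\kappa)$ for one of the losses \eqref{LOSS} on the instances of Section \ref{SSHID} with $\sigma=1$, rescaled in the case of the second loss. Then a randomized algorithm finds the solution of any uniquely satisfiable formula of size $s$, with probability at least $1/2$, using $\exp(O(s^{2\kappa+\varepsilon}))$ calls to the method. Each call has input length $O(s^{1+\varepsilon})$, or $s^{O(1)}$ for the rescaled instances. The additional work per call is polynomial in $s$ and in the running time of the call.
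\end{lemma}

\begin{proof}
We may assume that $s$ is large. Apply Lemma \ref{LERIG} to the given formula $\varphi$ with $h=\lceil8/\varepsilon\rceil$, and let $u$ be the unique solution of $\Psi$. For each variable $z_i$ of $\varphi$, let $\Psi_i$ be $\Psi$ with the additional clause $z_i\vee z_i\vee z_i$. Each $\Psi_i$ is $D$-rigid and has at most one solution, so it defines an instance. Let $v_i$ be its value function. All these instances have the same $m$, $n$ and $\Delta$.

Choose an integer $\alpha=O(m^\kappa)$ that bounds the factor of the method on these instances, and put $t=8\alpha\eta_0/\Delta$. By Lemma \ref{LEINST}, the single vector $b(u)$ is a feasible right-hand side for all of them, and
\begin{equation}\label{SEP}
 v_i(b(u))=\begin{cases}8\alpha\eta_0,&u_i=1,\\ 0,&u_i=-1.\end{cases}
\end{equation}

\emph{Step 1: one measurement predicts each bit.} Suppose that $\tilde b\sim N(b(u),I_m)$. We run the method on the instance of $\Psi_i$ as follows.
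\begin{itemize}
\item For the value, we take $\eta=\eta_0$ and predict $u_i=1$ if and only if $\hat v>4\alpha\eta_0$.
\item For the solution, we take $\eta=\eta_0/\Delta$ on the rescaled instance and apply the same rule to $\hat v=\Delta\hat x_n$.
\item For the gap, we take $\eta=2\eta_0$ and predict $u_i=1$ if and only if $\hat y$ satisfies \eqref{BIG}.
\end{itemize}
In the first two cases, $\hat v$ has root-mean-square error at most $\alpha\eta_0$. By \eqref{SEP} and Chebyshev's inequality, the prediction is wrong with probability at most $1/16$. In the third case, Lemma \ref{LEVERT}(i) shows that the prediction is always right when $u_i=-1$. When $u_i=1$, a wrong prediction implies $b(u)^T\hat y\le0$. The gap is then at least $8\alpha\eta_0$, which again has probability at most $1/16$.

\emph{Step 2: a few measurements give the solution.} Let $T$ be the least odd integer with $T\ge\log_2(2s)$. Take $T$ independent measurements, use the same ones for every $i$, and decide each bit by a majority vote. A given vote is wrong with probability at most $2^T16^{-T/2}\le1/(2s)$. We abort if some entry of a measurement differs from the corresponding entry of $b(0)$ by more than $t+s$, which has probability $o(1)$. Let $\mathcal E$ be the event that this procedure outputs the solution of $\varphi$. Writing $\Pr_a$ for probability when the measurements have mean $b(a)$, we have $\Pr_u(\mathcal E)\ge1/3$.

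\emph{Step 3: replacing the measurements.} The procedure itself does not depend on $u$. We have $\|b(u)-b(0)\|^2=t^2N$, so the likelihood ratio of $\Pr_u$ with respect to $\Pr_0$ has second moment $\exp(Tt^2N)$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{CHANGE}
 \Pr\nolimits_0(\mathcal E)\ge\Pr\nolimits_u(\mathcal E)^2\exp(-Tt^2N)\ge\tfrac19\exp(-Tt^2N).
\end{equation}
From $m=O(s^{1+1/h})$ and $\Delta\ge s^{1-2/h}/2$, we obtain
\[
 Tt^2N=O\bigl(m^{2\kappa+2}\Delta^{-2}\log s\bigr)=O\bigl(s^{2\kappa+7/h}\log s\bigr)=o(s^{2\kappa+\varepsilon}).
\]
We run the procedure $\lceil\exp(s^{2\kappa+\varepsilon})\rceil$ times on fresh samples from $N(b(0),I_m)$ and test each output against $\varphi$. By \eqref{CHANGE}, we find the solution with probability $1-o(1)$.

The abort rule ensures that the input length is $O(m\log m)=O(s^{1+\varepsilon})$ before rescaling. A call of $\tau$ steps reads at most $\tau$ digits of each entry. These digits can be sampled to within total variation distance $2^{-s^2}$ in time polynomial in $\tau$ and $s$. This error is negligible compared with \eqref{CHANGE}.
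\end{proof}

The \emph{randomized exponential time hypothesis} states that, for some $\delta>0$, no bounded-error randomized algorithm decides 3-SAT on $\nu$ variables in time $O(2^{\delta\nu})$. We use two known results.
\begin{itemize}
\item \emph{Isolation} \cite{CIKP}. If, for every $\delta>0$, formulas with at most one solution can be decided in randomized time $O(2^{\delta\nu})$, then the same is true of all formulas.
\item \emph{Sparsification} \cite{IPZ}. For every $\delta>0$, a formula on $\nu$ variables can be written, in time $2^{\delta\nu}\nu^{O(1)}$, as a disjunction of at most $2^{\delta\nu}$ formulas on the same variables, each of size $O_\delta(\nu)$.
\end{itemize}

\begin{theorem}\label{THLOW}
Assume the randomized exponential time hypothesis, and let $0<\varepsilon<1/2$. Then no polynomial-time method has factor $O(n^{1/2-\varepsilon})$ for the optimal value, for the least-norm optimal solution, or for the duality gap.

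For the value and the gap, this remains true for methods with running time $\exp(O(\ell^{1-\varepsilon}))$, even on instances with all of the following properties: $\sigma=1$; $r=m$ and $n=O(m)$; $A$ has $O(m)$ nonzero entries; the entries of $A$ and $c$ are integers of magnitude at most $m$; and $P$ has at most $m$ vertices.
\end{theorem}

\begin{proof}
The instances of Section \ref{SSHID} have the listed properties. Suppose that such a method exists, and apply Lemma \ref{LERED} with $\kappa=1/2-\varepsilon$. There are $\exp(O(s^{1-\varepsilon}))$ calls. Each takes polynomial time, or time $\exp(O(s^{1-\varepsilon^2}))$ in the setting of the second assertion. Hence the solution of a uniquely satisfiable formula of size $s$ can be found in randomized time $2^{o(s)}$.

Now take a formula on $\nu$ variables with at most one solution, and fix $\delta>0$. Sparsification produces at most $2^{\delta\nu}$ formulas of size $O_\delta(\nu)$, each with at most one solution. We run the above algorithm twice on each of them and accept only if it returns a verified solution. This decides satisfiability with bounded error in time $2^{\delta\nu+o(\nu)}$. Since $\delta$ is arbitrary, the isolation theorem gives a contradiction.
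\end{proof}

\begin{remark}
A weaker assumption still gives a polynomial loss. Suppose that, for one of the three losses, polynomial-time methods with factor $O(n^\kappa)$ exist for every $\kappa>0$. Every problem in NP reduces in randomized polynomial time to formulas with at most one solution \cite{VV}. Lemma \ref{LERED} then solves every such problem in randomized time $\exp(O(\ell^\delta))$ for every $\delta>0$.
\end{remark}

\begin{remark}
The results can be read in terms of repeated measurements. The minimax risks are proportional to $\sigma$, and averaging $k$ measurements divides $\sigma$ by $\sqrt k$. For the value and the solution, Algorithm \ref{ALG} with $16r$ measurements is therefore as accurate as the best estimator with one. Conversely, $k$ Gaussian measurements can be simulated from their average. A method that matched the best single-measurement estimator using $k$ measurements would thus have factor $O(\sqrt k)$. Under the hypothesis of Theorem \ref{THLOW}, no polynomial-time method does so on all instances with $k=O(n^{1-\varepsilon})$.
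\end{remark}

\section{Conclusions}

For standard linear programs with independent Gaussian errors of equal variance in the right-hand side, we have determined the exponent by which polynomial-time methods fall short of the minimax accuracy. Under the randomized exponential time hypothesis it is $1/2$, for the optimal value, the least-norm solution and the duality gap. Least-squares preprocessing attains it when the sign constraints are retained and, for the gap, the corrected right-hand side is centered.

The lower bound is a worst-case statement about the pair $(A,c)$, and it does not exclude better methods for structured problems. It also depends on the possibility that noise destroys feasibility within $\range(A)$. When $K=\range(A)$, the projection of \cite{LY} already has factor $O(r^{1/4})$ for the optimal value. We do not know the best polynomial-time exponent in that case.

\end{document}
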